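# Self-Gating Beyond Mirror Pairs: Exact Error Floors for Affine Reflective Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2026) proved that a memory gate that sees only text cannot improve both of two environments that give every reflection opposite meanings. In their affine error model, the two environments also react with the same strength. We ask what happens when the strengths differ. For any known family of such environments with strengths bounded away from zero, we show that the optimal worst-case expected error converges to $\min\{e_0,r\}$. Here $e_0$ is the initial error, and $r$ is the minimax risk of a test based on one geometric random variable.

We then determine the largest possible $r$ when environments of opposite meaning differ in strength by a factor of at least $q>1$. The supremum is the lower limit of Hardy's oscillating series,
$$H(q)=\liminf_{x\uparrow1}\,\bigl(x-x^{q}+x^{q^2}-x^{q^3}+\cdots\bigr)<\tfrac12 .$$
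Thus, if $e_0>H(q)$, a gate without feedback can improve every member of such a family, however many there are. If $e_0<H(q)$, some finite such family defeats every text-only gate. The proof rests on a monotonicity theorem for exponential sums, which also gives the best constant in Zygmund's $L^1$ high-indices inequality.

## 1 Introduction

LLM agents often adapt by writing reflections into a textual memory (Shinn et al. 2023). A gate decides which reflections are kept. It is *grounded* if it receives a signal from the environment, and *self-contained* if it sees only the generated text.

Chen et al. (2026, Theorem 4) separate these two kinds of gate with an ambiguous pair of environments. Reflections fall into two classes. In the first environment, one class moves the error a fraction $\kappa$ of the way to $0$, and the other moves it the same fraction of the way to $1$. In the second environment the classes exchange roles. From an initial error $e_0\le\frac12$, no self-contained gate lowers the expected error in both.

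That argument uses the common value of $\kappa$ as well as the opposite meanings. Suppose that $\kappa=0.1$ in the first environment, $\kappa=0.5$ in the second, and $e_0=\frac12$. Accept thirty reflections that help the first, then two that help the second, and then nothing. The final errors are about $0.207$ and just under $0.25$. Every accepted reflection harmed one of the environments, the gate learnt nothing, and both errors were halved. The second environment has forgotten the long run, while the first has barely responded to the short one.

This example raises three questions. How far can a self-contained gate lower the error of a given family of environments? Does any gain survive when arbitrarily many environments of opposite meaning are interleaved in strength? And when does the impossibility persist?

The first question reduces to a statistical test. The gate does exactly as well as a statistician who must guess the environment's meaning from one geometric sample with parameter $\kappa$, except that the gate may also keep its initial error.

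For the second question, suppose that opposite environments differ in strength by a factor of at least $q$. We show that a gain survives which does not depend on the size of the family, and that the worst-case floor is exactly $H(q)$. The main step is to prove, in a continuous version of the test, that widening any gap between consecutive strengths of an alternating family makes the test easier. The same step answers the third question: a long alternating chain of nearby strengths forces a floor close to $\frac12$.

Our contributions are: **(1)** the exact minimax error of self-contained gates in this model, with a gate that approaches it exponentially fast (Sec. 3.2); **(2)** the gap monotonicity theorem (Sec. 3.3); **(3)** sharp floors for every separation ratio and every number of alternations (Sec. 3.4); and **(4)** the best constant in the $L^1$ high-indices inequality, for every ratio and every number of terms (Sec. 3.5).

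## 2 Related Work

**Limits of self-evaluation.** The model and the definition of a self-contained gate are due to Chen et al. (2026), whose lower bound is the equal-strength case of ours. Guo et al. (2026) bound the errors of an individual acceptance decision by a total-variation distance. Moser et al. (2026) give computability obstructions to certifying improvement. Those two results concern whether a gate can recognise a good update. Our gates cannot do so either, and their gain comes from the order of the updates.

**Heterogeneous time scales.** The mechanism of the opening example is known in repeated games. Lehrer and Pauzner (1999) showed that two players with different discount factors can both gain by trading payoffs across time. Bahmani et al. (2026) study welfare in Markov decision processes whose principals have different discount factors. Our problem is also a special blind multi-environment decision process; see Bovy et al. (2026) for hardness results on such processes. What we add is the exact worst-case gain for arbitrarily many opposed parties.

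**Lacunary series and total positivity.** Hardy (1907) showed that $x-x^2+x^4-\cdots$ oscillates as $x\uparrow1$. The Fourier expansion of the oscillation is classical (see also Keating and Reade 2000). Following the high-indices theorem of Hardy and Littlewood (1926), Zygmund (1944) bounded the absolute sum of the coefficients of a lacunary exponential sum by a constant times its total variation. Gurariy and Matsaev (1966) proved the $L^p$ form. Gaillard and Lefèvre (2017) obtained nearly isometric constants for $p>1$ and large ratios. Krishtal and Wu (2026) give interpolation bounds for translates of a totally positive kernel that depend only on the kernel and the separation. To our knowledge, the best $L^1$ constant has not been determined before.

Our use of duality, zero counting and $\pm1$-valued extremals follows the theory of Chebyshev systems (Karlin and Studden 1966). Square waves are familiar extremals on uniform grids, as in the theory of Euler splines. The step that handles non-uniform grids is Theorem 2.

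## 3 Methodology

### 3.1 Problem Formulation: Ambiguous Families

In each round a reflection is proposed from a distribution that may depend on the current memory. The gate either appends it to the memory or discards it.

**Assumption 1 (Affine Ambiguous Reflections).** There are two disjoint classes of text, labelled $+1$ and $-1$. Given the past, each is proposed with probability $\mu\in(0,\frac12]$. All other proposals leave the error unchanged. An *environment* is a pair $\varepsilon=(\sigma,\kappa)$, with *meaning* $\sigma\in\{\pm1\}$ and *strength* $\kappa\in(0,1)$. Accepting a reflection with label $a$ changes the error by
$$v\ \longmapsto\ (1-\kappa)v+\kappa\,\mathbf 1[a\ne\sigma].\tag{1}$$
The proposal law and the initial error $e_0\in[0,1]$ are the same in all environments.

A *family* is a non-empty set $\mathcal E$ of environments, possibly infinite, whose strengths have infimum $\underline\kappa>0$. The construction of Chen et al. is the *mirror pair* $\{(+1,\kappa),(-1,\kappa)\}$.

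**Definition 1 (Minimax Error).** A self-contained gate is an acceptance rule that depends only on the text history and on internal randomness. It may be designed with knowledge of $\mathcal E$, $e_0$ and the two classes. Let $e_T^\varepsilon$ be its expected error in environment $\varepsilon$ after $T$ rounds, and put
$$e_T^*(\mathcal E)=\inf_{\text{gates}}\ \sup_{\varepsilon\in\mathcal E}e_T^\varepsilon .$$
We call $\mathcal E$ *improvable* if $e_T^*(\mathcal E)<e_0$ for some $T$.

**Definition 2 (Separation and Alternations).** For $q>1$, a family is *$q$-separated* if $\max\{\kappa/\kappa',\kappa'/\kappa\}\ge q$ whenever it contains $(+1,\kappa)$ and $(-1,\kappa')$. An *alternating chain of length $m$* consists of environments $(\sigma_i,\kappa_i)_{i=0}^m$ with $\kappa_0<\dots<\kappa_m$ and $\sigma_i=-\sigma_{i-1}$. The number of *alternations* of a family is the supremum of the lengths of its alternating chains.

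Environments with the same meaning may be arbitrarily close, so a separated family can contain whole intervals of strengths.

### 3.2 The Exact Floor: Gating as a One-Sample Test

Let $K_\kappa$ be geometric, with $\Pr[K_\kappa=k]=\kappa(1-\kappa)^{k-1}$ for $k\ge1$. A *test* is a sequence $\alpha\in[-1,1]^{\mathbb N}$: on observing $k$, it guesses a sign with mean $\alpha(k)$. Define
$$d(\mathcal E)=\max_\alpha\inf_{(\sigma,\kappa)\in\mathcal E}\sigma\,\mathbb E\,\alpha(K_\kappa),\qquad r(\mathcal E)=\frac{1-d(\mathcal E)}2 .\tag{2}$$
The maximum exists because the infimum is upper semicontinuous on a compact product space. The number $r(\mathcal E)\le\frac12$ is the minimax probability of guessing $\sigma$ wrongly from $K_\kappa$.

**Theorem 1 (Exact Self-Gating Floor).** *Under Assumption 1, for every family and every $T$,*
$$\min\{e_0,r(\mathcal E)\}\ \le\ e_T^*(\mathcal E)\ \le\ \min\bigl\{e_0,\ r(\mathcal E)+e^{-\underline\kappa\mu T/2}+e^{-\mu T/8}\bigr\}.$$
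*In particular, $\mathcal E$ is improvable if and only if $e_0>r(\mathcal E)$.*

The upper bound uses the following gate.

> **Algorithm 1: Scheduled gate**
>
> **Require:** a test $\alpha$ and a length $N$.
> 1. Draw independent signs $a_1,\dots,a_N$ with $\mathbb E a_k=\alpha(k)$.
> 2. For $k=N,N-1,\dots,1$, reject proposals until one has label $a_k$, and accept that one.
> 3. Reject all later proposals.

*Proof.* List the accepted labels, newest first, as a word $w=(a_1,\dots,a_n)$. Iterating (1) shows that the error is
$$(1-\kappa)^ne_0+\sum_{k=1}^n\kappa(1-\kappa)^{k-1}\mathbf 1[a_k\ne\sigma].\tag{3}$$

*Lower bound.* Fix a gate and a horizon. The law of $w$ does not depend on the environment. Write $e_T^\varepsilon=A_\varepsilon e_0+B_\varepsilon$, where $A_\varepsilon=\mathbb E(1-\kappa)^n$ and $B_\varepsilon$ is the expectation of the sum in (3). If $n=0$ almost surely, the error stays at $e_0$.

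Otherwise, concatenate independent copies of $w$ into a sequence $(\tilde a_k)_{k\ge1}$, which is almost surely infinite. Put
$$z_\varepsilon=\mathbb E\sum_{k\ge1}\kappa(1-\kappa)^{k-1}\mathbf 1[\tilde a_k\ne\sigma].$$
This is the error probability of the test $\alpha(k)=\mathbb E\tilde a_k$, so $\sup_\varepsilon z_\varepsilon\ge r(\mathcal E)$. Splitting off the first copy of $w$ gives $z_\varepsilon=B_\varepsilon+A_\varepsilon z_\varepsilon$. Hence
$$e_T^\varepsilon=A_\varepsilon e_0+(1-A_\varepsilon)z_\varepsilon\ge\min\{e_0,z_\varepsilon\}.$$
Now take the supremum over $\varepsilon$.

*Upper bound.* Rejecting everything gives $e_0$. Alternatively, run Algorithm 1 with an optimal test and $N=\lceil\mu T/2\rceil$. By (3), the completed word has expected error at most $r(\mathcal E)+(1-\underline\kappa)^N$. It is incomplete at time $T$ with probability $\Pr[\mathrm{Bin}(T,\mu)<\mu T/2]\le e^{-\mu T/8}$, by the Chernoff bound. Since errors lie in $[0,1]$, the claim follows. ∎

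For a mirror pair $d=0$, so Theorem 1 recovers the bound $e_T^*\ge e_0$ of Chen et al. for $e_0\le\frac12$.

**Remark 1 (The Role of Order).** Suppose a gate accepts each class independently with a fixed probability. Its accepted labels are then i.i.d., so the test in the lower bound is constant. If both meanings occur in $\mathcal E$, its worst-case error is at least $\min\{e_0,\frac12\}$, whatever the strengths.

### 3.3 Why Geometric Spacing Is Worst: Gap Monotonicity

We now replace the geometric sample by an exponential one. A *configuration* $\Lambda$ is a finite non-empty set of pairs $(\sigma_i,\lambda_i)$ with distinct rates $\lambda_i>0$. Separation and alternations are defined as for families.

For a measurable function $a:(0,\infty)\to[-1,1]$ and a probability vector $p$, put
$$F_a(\lambda)=\int_0^\infty a(t)\lambda e^{-\lambda t}\,dt,\qquad \varphi_p(t)=\sum_ip_i\sigma_i\lambda_ie^{-\lambda_it}.$$
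The vectors $(\sigma_iF_a(\lambda_i))_i$ form a convex set, which is compact by weak-$*$ compactness. The minimax theorem gives
$$D(\Lambda):=\max_a\min_i\sigma_iF_a(\lambda_i)=\min_p\|\varphi_p\|_{L^1(0,\infty)}.\tag{4}$$
The right side shows that $D$ is positive and continuous in the rates. It is unchanged if all rates are multiplied by one constant or all signs are reversed.

We use Descartes' rule for exponential sums (Pólya and Szegő 1976, Part V):

> If $\lambda_0<\dots<\lambda_n$ and the real numbers $c_i$ are not all zero, then the number of real zeros of $\sum_i c_ie^{-\lambda_it}$, counted with multiplicity, is at most the number of sign changes of $(c_i)$.

**Lemma 1 (Discrete–Continuous Comparison).** *Let $\mathcal E$ be a finite family without a mirror pair. Put $\ell(\kappa)=-\log(1-\kappa)$, and let $\ell\mathcal E$ be the configuration with pairs $(\sigma,\ell(\kappa))$. Then*
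$$D(\mathcal E)\le d(\mathcal E)\le D(\ell\mathcal E).$$

*Proof.* Let $X_1,X_2,\dots$ be independent exponential variables of rate $1$, independent of $K_\kappa$. Then $X_1+\dots+X_{K_\kappa}$ is exponential with rate $\kappa$. Given $a$, the test $\alpha(k)=\mathbb E\,a(X_1+\dots+X_k)$ therefore satisfies $\mathbb E\alpha(K_\kappa)=F_a(\kappa)$ for every $\kappa$. This proves the first inequality.

The ceiling of an exponential variable of rate $\ell(\kappa)$ has the law of $K_\kappa$. Given $\alpha$, the function $a(t)=\alpha(\lceil t\rceil)$ therefore satisfies $F_a(\ell(\kappa))=\mathbb E\alpha(K_\kappa)$. This proves the second. ∎

**Lemma 2 (Structure of the Optimal Test).** *Let $\Lambda$ have exactly $m\ge1$ alternations, and let $a$ and $p$ be optimal in (4).*

1. *We have $a=\operatorname{sgn}\varphi_p$ almost everywhere, and $\varphi_p$ changes sign at exactly $m$ points $0<t_1<\dots<t_m$.*
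2. *There is an alternating chain $\Lambda'\subseteq\Lambda$ of length $m$ with $D(\Lambda')=D(\Lambda)$.*

*Proof.* Write $D=D(\Lambda)$. We have
$$D\le\sum_ip_i\sigma_iF_a(\lambda_i)=\int a\varphi_p\le\|\varphi_p\|_1=D.$$
Hence $a=\operatorname{sgn}\varphi_p$ almost everywhere, and $\sigma_iF_a(\lambda_i)=D$ whenever $p_i>0$.

Let $t_1<\dots<t_s$ be the sign changes of $\varphi_p$ on $(0,\infty)$. Descartes' rule gives $s\le m$. Integration gives
$$F_a(\lambda)=\pm\Bigl(1+2\sum_{k=1}^s(-1)^ke^{-\lambda t_k}\Bigr),\tag{5}$$
which has at most $s$ zeros. It has at least $m$ zeros, because $\sigma_iF_a(\lambda_i)\ge D>0$ for every $i$. Thus $s=m$, proving part 1.

Consider the probability vectors $p'$ that are supported within the support of $p$ and satisfy $\varphi_{p'}(t_k)=0$ for all $k$. They form a non-empty polytope, defined by non-negativity and $m+1$ linear equations. A vertex $p'$ has at most $m+1$ non-zero entries.

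Since $\varphi_{p'}$ has $m$ zeros, Descartes' rule forces the support $\Lambda'$ of $p'$ to be an alternating chain of length $m$. It also shows that the $t_k$ are simple zeros and that there are no others. So $\operatorname{sgn}\varphi_{p'}=\pm a$, and
$$\|\varphi_{p'}\|_1=\Bigl|\int a\varphi_{p'}\Bigr|=\sum_ip_i'\sigma_iF_a(\lambda_i)=D.$$
This gives $D(\Lambda')\le D$. The reverse inequality holds because $\Lambda'\subseteq\Lambda$. ∎

**Theorem 2 (Gap Monotonicity).** *Let $\Lambda$ and $\Lambda'$ be alternating chains of length $m\ge1$, with rates $\lambda_0<\dots<\lambda_m$ and $\lambda_0'<\dots<\lambda_m'$. If*
$$\lambda_i'/\lambda_{i-1}'\ge\lambda_i/\lambda_{i-1}\qquad(1\le i\le m),$$
*then $D(\Lambda')\ge D(\Lambda)$. The inequality is strict unless all the ratios agree.*

*Proof.* By scale and sign invariance, it suffices to widen one gap at a time. Fix $j\in\{1,\dots,m\}$, and let $\Lambda^s$ be obtained by multiplying $\lambda_j,\dots,\lambda_m$ by $e^s$.

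*Step 1: the derivative.* Take $a$, $p$ and $t_1,\dots,t_m$ from Lemma 2 for $\Lambda$. All $p_i$ are positive, since $\varphi_p$ has $m$ zeros. Put $F=F_a$ and $w_i=p_i\sigma_i\lambda_i$.

Keep $p$ fixed, let $\varphi_p^s$ be the corresponding function for $\Lambda^s$, and put $\Psi(s)=\|\varphi_p^s\|_1$. The map $s\mapsto\varphi_p^s$ is differentiable into $L^1$, and $\varphi_p^0\neq0$ almost everywhere. Therefore
$$\Psi'(0)=\int a\,\partial_s\varphi_p^s\big|_{s=0}=\sum_{i\ge j}w_iF'(\lambda_i).\tag{6}$$

*Step 2: its sign.* Let $U$ be the span of the $m$ functions $\lambda\mapsto e^{-\lambda t_k}$. By (5), $F'\in U$. The equations $\varphi_p(t_k)=0$ say that
$$\sum_{i=0}^mw_iu(\lambda_i)=0\qquad\text{for every }u\in U.\tag{7}$$
Since $F(\lambda_i)$ has sign $\sigma_i$, the mean value theorem gives points $z_l\in(\lambda_{l-1},\lambda_l)$ with $\sigma_lF'(z_l)>0$, for $l=1,\dots,m$.

A non-zero element of $U$ has at most $m-1$ zeros, counted with multiplicity. Hence $U$ has a basis $L_1,\dots,L_m$ with $L_l(z_k)=\mathbf 1[k=l]$, and
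$$F'=\sum_{l=1}^mF'(z_l)L_l.$$
The points $z_k$ with $k\ne l$ are the only zeros of $L_l$, and they are simple. So $L_l$ is positive at $\lambda_{l-1}$ and $\lambda_l$, and its signs at the remaining rates alternate outwards. Explicitly, $L_l(\lambda_i)$ has sign $\sigma_i\sigma_l$ for $i\ge l$ and sign $-\sigma_i\sigma_l$ for $i<l$.

It follows that $b_{il}:=\sigma_lw_iL_l(\lambda_i)$ is positive for $i\ge l$ and negative for $i<l$. By (7), $\sum_ib_{il}=0$. We claim that $\sum_{i\ge j}b_{il}>0$ for every $l$. If $j\ge l$, all its terms are positive. If $j<l$, it equals $-\sum_{i<j}b_{il}$, and every $b_{il}$ in this non-empty sum is negative. Substituting in (6) gives
$$\Psi'(0)=\sum_{l=1}^m\sigma_lF'(z_l)\sum_{i\ge j}b_{il}>0.$$

*Step 3: from local to global.* For small $s>0$ we now have
$$D(\Lambda^{-s})\le\Psi(-s)<\Psi(0)=D(\Lambda).$$
This argument applies at every alternating chain. Hence, on any interval $[0,s_1]$, the continuous function $s\mapsto D(\Lambda^s)$ can attain its minimum only at $0$. Therefore $D(\Lambda^{s_1})>D(\Lambda)$ for all $s_1>0$. ∎

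Let $D_m(q)$ be the value of the alternating chain with rates $1,q,\dots,q^m$, and put
$$H_m(q)=\frac{1-D_m(q)}2 .$$
Then $D_0(q)=1$, and $D_m(q)$ is non-increasing in $m$. Lemma 2 and Theorem 2 give
$$D(\Lambda)\ge D_m(q)\quad\text{if $\Lambda$ is $q$-separated and has at most $m$ alternations.}\tag{8}$$

### 3.4 Sharp Floors and Hardy's Series

Throughout this section, $h=\log q$ and
$$H(q)=\liminf_{x\uparrow1}\sum_{k\ge0}(-1)^kx^{q^k}.$$

**Proposition 1 (The Hardy Limit).** *For every $q>1$ and $m\ge0$,*
$$H(q)-\frac{1+2/h}{m+1}\le H_m(q)\le H(q)<\frac12.$$
*Moreover, with $A_k=2\bigl(kh\sinh(\pi^2k/h)\bigr)^{-1/2}$,*
$$\bigl|\tfrac12-H(q)-A_1\bigr|\le A_3+A_5+\cdots.\tag{9}$$

*Proof.* Let $X$ be exponential with rate $1$. The variable $Z=\log X$ has density $g(u)=\exp(u-e^u)$. For $s>0$, define
$$a_s(t)=(-1)^{\lfloor\log_q(t/s)\rfloor},\qquad W(s)=\mathbb E\,a_s(X).$$
The function $W$ is continuous and satisfies $W(qs)=-W(s)$. Put $\delta=\max W=-\min W$.

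*Step 1: identifying $\delta$.* Pairing consecutive terms gives
$$\sum_{k\ge0}(-1)^ke^{-sq^k}=\sum_{k\ge0\text{ even}}\Pr[sq^k\le X<sq^{k+1}].$$
The same sum over all even integers equals $(1+W(s))/2$. The two sums differ by at most $\Pr[X<s]\le s$. Letting $s\downarrow0$ yields $H(q)=(1-\delta)/2$.

Almost everywhere, $a_s(e^u)=\operatorname{sgn}\sin(\pi(u-\log s)/h)$. The Fourier series of this square wave converges boundedly, and $\mathbb Ee^{\mathrm iyZ}=\Gamma(1+\mathrm iy)$. Therefore
$$W(s)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac1k\operatorname{Im}\Bigl[s^{-\mathrm i\pi k/h}\,\Gamma(1+\mathrm i\pi k/h)\Bigr].$$
Since $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$, the $k$th harmonic has amplitude $2A_k$. This proves (9). It also shows that $W\not\equiv0$, so $\delta>0$.

*Step 2: a lower bound on $D_m$.* We have $F_{a_s}(q^i)=W(q^is)=(-1)^iW(s)$. Choosing $s$ to maximise $W$ gives $D_m(q)\ge\delta$.

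*Step 3: the uniform prior.* Put $n=m+1$ and
$$G_n(u)=\sum_{i=0}^{n-1}(-1)^ig(u+ih),\qquad G(u)=\sum_{i\in\mathbb Z}(-1)^ig(u+ih).$$
Taking $p$ uniform in (4) and substituting $t=e^u$ gives $D_m(q)\le\|G_n\|_{L^1(\mathbb R)}/n$. We claim that
$$\int_0^h|G|\le\delta.\tag{10}$$

We may assume $G\not\equiv0$. Its series converges locally uniformly for $|\operatorname{Im}u|<\pi/2$, so $G$ is analytic. Also $G(u+h)=-G(u)$. Thus, if $G(u_0)\ne0$, then $G$ has a finite odd number of sign changes in $(u_0,u_0+h)$.

Suppose there are at least three. Then $G$ takes strictly alternating signs at some points $u_0<u_1<u_2<u_0+h$, and hence along all the points $u_j-kh$ with $k\in\mathbb Z$. At such a point,
$$|(G-G_n)(u_j-kh)|\le\sum_{i<-k}g(u_j+ih)+\sum_{i\ge n-k}g(u_j+ih).$$
There is a $k_0$, independent of $n$, such that this is smaller than $\min_j|G(u_j)|$ whenever $k_0\le k\le n-k_0$. So $G_n$ has at least $3(n-2k_0)$ zeros. Descartes' rule in the variable $t=e^u$ allows at most $n-1$, a contradiction for large $n$.

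Hence $G$ changes sign exactly once per interval of length $h$. This means that $\operatorname{sgn}G(u)=a_s(e^u)$ almost everywhere, for some $s$. Unfolding the sum gives
$$\int_0^h|G|=\int_{\mathbb R}a_s(e^u)g(u)\,du=W(s)\le\delta,$$
which is (10).

*Step 4: boundary terms.* Let $I=[-nh,0]$. By (10) and the triangle inequality,
$$\|G_n\|_1\le n\delta+\sum_{i\notin[0,n)}\Pr[Z\in I+ih]+\sum_{i\in[0,n)}\Pr[Z\notin I+ih].$$
Almost surely, the integers $i$ with $Z\in I+ih$ are $J,\dots,J+n-1$, where $J=\lceil Z/h\rceil$. The two sums together are the expected size of the symmetric difference between this set and $\{0,\dots,n-1\}$. This is at most $2\mathbb E|J|\le2(1+\mathbb E|Z|/h)$.

Finally, $\mathbb E|Z|\le\int_0^1|\log t|\,dt+\mathbb EX=2$. Thus $D_m(q)\le\delta+2(1+2/h)/n$, which completes the proof. ∎

**Theorem 3 (Sharp Floors for Separated Families).** *Let $q>1$ and $m\ge1$.*

1. *The supremum of $r(\mathcal E)$ over $q$-separated families with at most $m$ alternations is $H_m(q)$.*
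2. *The supremum of $r(\mathcal E)$ over all $q$-separated families is $H(q)$.*
3. *If a family contains an alternating chain of length $m$ with $\ell(\kappa_i)/\ell(\kappa_{i-1})\le q$ for all $i$, then $r(\mathcal E)\ge H_m(q)$.*

*The suprema in parts 1 and 2 are unchanged if only finite families are allowed.*

*Proof.* Let $\mathcal E$ be $q$-separated with at most $m$ alternations. If it is finite, Lemma 1 and (8) give $d(\mathcal E)\ge D_m(q)$. In general, the closed sets
$$\{\alpha:\sigma\,\mathbb E\alpha(K_\kappa)\ge D_m(q)\},\qquad(\sigma,\kappa)\in\mathcal E,$$
have the finite intersection property. Compactness then gives the same bound, so $r(\mathcal E)\le H_m(q)$.

For sharpness, take $\mathcal E_\eta=\{((-1)^i,\eta q^i):0\le i\le m\}$ and let $\eta\downarrow0$. Since $\ell(\eta q^i)/\eta\to q^i$, Lemma 1, scale invariance and continuity give
$$d(\mathcal E_\eta)\le D(\ell\mathcal E_\eta)\longrightarrow D_m(q).$$
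This proves part 1.

By Proposition 1, every finite $q$-separated family has $d\ge1-2H(q)$. The same compactness argument extends this to infinite families. Since $H_m(q)\to H(q)$, part 2 follows.

For part 3, let $\mathcal E'$ be the chain. Lemma 1 and Theorem 2 give $d(\mathcal E)\le d(\mathcal E')\le D(\ell\mathcal E')\le D_m(q)$. ∎

**Corollary 1 (When Grounding Is Needed for Improvement).** *Under Assumption 1:*

1. *If $e_0>H(q)$, every $q$-separated family is improvable. If $e_0<H(q)$, some finite $q$-separated family is not.*
2. *At $e_0=\frac12$, a family is improvable if and only if it is $q$-separated for some $q>1$. For a finite family, this holds if and only if it contains no mirror pair.*

*Proof.* Part 1 and the sufficiency in part 2 follow from Theorems 1 and 3, since $H(q)<\frac12$.

For necessity, take opposite environments with strengths $\kappa\le\kappa'$. Define $K_\kappa$ and $K_{\kappa'}$ as the first times that one sequence of independent uniform variables falls below $\kappa$ and $\kappa'$, respectively. They agree with probability $\kappa/\kappa'$. Averaging the two corresponding terms in (2) gives $d(\mathcal E)\le1-\kappa/\kappa'$. If the family is not $q$-separated for any $q>1$, it follows that $d(\mathcal E)=0$. ∎

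**Proposition 2 (Size of the Gain).** *The number $H_1(q)$ is the unique root in $(0,1)$ of $y=(1-y)^q$. As $q\downarrow1$, with $m\geq1$ fixed,*
$$\tfrac12-H_m(q)=\Theta_m(h^m),\qquad \tfrac12-H(q)=\sqrt{8/h}\;e^{-\pi^2/(2h)}\bigl(1+O(e^{-\pi^2/h})\bigr).$$
*As $q\to\infty$, both $H_1(q)$ and $H(q)$ are asymptotic to $(\log q)/q$.*

*Proof.* For $m=1$, the proof of Lemma 2 shows that the optimal test has one switch $t$ and two equal error probabilities below $\frac12$. These are $1-e^{-t}$ and $e^{-qt}$, which gives the equation.

The estimate for $\frac12-H(q)$ follows from (9) and $A_k/A_1\le e^{-(k-1)\pi^2/(2h)}$.

For fixed $m$, let $S$ be the shift $Sf(u)=f(u+h)$. For the chain with rates $1,q,\dots,q^m$ we have $\|\varphi_p\|_1=\|Q(S)g\|_1$, where $Q(x)=\sum_ip_i(-x)^i$. The choice $Q(x)=((1-x)/2)^m$ gives
$$D_m(q)\le(h/2)^m\|g^{(m)}\|_1.$$

Conversely, write any such polynomial as $Q(x)=\sum_{k=0}^mb_k(1-x)^k$. Since $Q(-1)=1$, we have $\max_k|b_k|\ge2^{-m-1}$. As $h\to0$, the functions $h^{-k}(1-S)^kg$ converge in $L^1$ to $(-1)^kg^{(k)}$. These limits are linearly independent, as their Fourier transforms show. For small $h$ there is therefore a constant $c_m>0$, independent of $h$ and $p$, with
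$$\|Q(S)g\|_1\ge c_m\max_k|b_k|h^k\ge c_m2^{-m-1}h^m.$$

Finally, for every $s>0$,
$$H(q)\le\frac{1-W(s)}2\le\Pr[X\notin[s,qs)]\le s+e^{-qs}.$$
Taking $s=(\log q)/q$ gives $H(q)\le(1+\log q)/q$. The root $y=H_1(q)\le H(q)$ tends to zero and satisfies $qy\sim\log(1/y)$. Hence $y\sim(\log q)/q$. ∎

**Practical realisation.** For a finite family, truncating (2) to $\alpha(1),\dots,\alpha(N)$ gives a linear programme whose solution can be passed to Algorithm 1. When the strengths are small, a fixed word is nearly as good, and its guarantee holds for the realised error.

**Corollary 2 (Deterministic Schedules).** *Under Assumption 1, let $\mathcal E$ be finite and $q$-separated, with $m\ge1$ alternations. For every $N$ there is a word of length $N$, with at most $m+1$ constant runs, after which the error in each $(\sigma,\kappa)\in\mathcal E$ is at most*
$$H_m(q)+m\kappa+(1-\kappa)^N.$$

*Proof.* Since $\ell(\kappa)/\kappa$ is increasing, $\ell\mathcal E$ is $q$-separated. Let $a$ be its optimal test, taken $\pm1$-valued and left-continuous. Use the word $(a(1),\dots,a(N))$, listed newest first.

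Let $X$ be exponential with rate $\ell(\kappa)$. By (8), $\Pr[a(X)\ne\sigma]\le H_m(q)$. The values $a(X)$ and $a(\lceil X\rceil)$ can differ only if $X$ lies in one of the at most $m$ intervals $(k-1,k]$ that contain a switch. Each such interval has probability at most $\kappa$. Now apply (3). ∎

**Remark 2 (Model Error).** Suppose that each accepted labelled reflection produces an update within $\eta\kappa$ of (1), possibly in a nonlinear or history-dependent way. The discrepancy from the affine trajectory satisfies $\Delta_{n+1}\le(1-\kappa)\Delta_n+\eta\kappa$. The guarantees for our gates therefore worsen by at most $\eta$.

### 3.5 The Sharp High-Indices Inequality

The dual side of (4) is the inequality of Zygmund (1944), so the preceding results determine its best constant.

**Theorem 4 (Best $L^1$ Constant).** *Let $\lambda_0>0$ and $\lambda_i/\lambda_{i-1}\ge q>1$ for $1\le i\le m$. For all complex $c_0,\dots,c_m$,*
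$$\int_0^\infty\Bigl|\sum_{i=0}^mc_i\lambda_ie^{-\lambda_it}\Bigr|\,dt\ \ge\ \bigl(1-2H_m(q)\bigr)\sum_{i=0}^m|c_i|\ \ge\ \bigl(1-2H(q)\bigr)\sum_{i=0}^m|c_i|.$$
*The first constant is attained with $\lambda_i=q^i$. The second is the best constant valid for all $m$.*

*Proof.* For real coefficients, discard the zero terms and normalise so that $\sum_i|c_i|=1$. Apply (4) and (8) with $p_i=|c_i|$ and $\sigma_i=\operatorname{sgn}c_i$.

For complex coefficients, apply the real case to $\operatorname{Re}(e^{\mathrm i\theta}c_i)$ and average over $\theta$. The average of $|\operatorname{Re}(e^{\mathrm i\theta}z)|$ is $(2/\pi)|z|$, so the constant is unchanged.

A minimiser in (4) for the geometric chain attains the first constant. Proposition 1 gives the second inequality and its sharpness. ∎

Substituting $x=e^{-t}$ gives the sharp lower Gurariy–Matsaev bound in $L^1[0,1]$ for the normalised monomials $\lambda_ix^{\lambda_i-1}$.

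## 4 Numerical Illustration

Table 1 evaluates the formulas of Propositions 1 and 2.

| Separation $q$ | Two environments, $H_1(q)$ | Arbitrarily many, $H(q)$ |
|---|---|---|
| 2 | 0.382 | 0.497 |
| 3 | 0.318 | 0.470 |
| 5 | 0.245 | 0.396 |
| 10 | 0.165 | 0.28 |

*Table 1: Worst-case floors for $q$-separated families. A mirror pair has $r=0.5$.*

At $q=2$, two environments always allow a substantial gain from $e_0=\frac12$, while a long alternating chain leaves only about $0.00275$. For large $q$, the number of environments has no effect on the leading term. The pair in the introduction is $5$-separated, so its floor is at most $H_1(5)\approx0.245$.

## 5 Conclusion

In the affine model of ambiguous reflection, a self-contained gate can use differences in how quickly environments forget. Its limiting minimax error is the smaller of its initial error and the risk of a one-sample test. Over $q$-separated families the supremum of that risk is $H(q)$, approached by long alternating geometric progressions. For finite families starting at error $\frac12$, the mirror pairs of Chen et al. are the only obstruction to improvement. Grounding retains a separate advantage, since a gate that knows the meaning $\sigma$ drives the error to zero.

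**Limitations.** The exact formulas assume two text classes, affine updates, and equal corrective and harmful strengths within each environment. The gate must know a family that contains the true environment. The guarantees concern the final memory, and the error can rise while the schedule is being written. Except in Corollary 2, they hold in expectation. We ran no LLM experiments and make no claim about how closely real memories follow (1).
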